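# The Cost of Unknown Arrivals in Hierarchical Online Learning for Mobile Crowdsourcing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile crowdsourcing platform must learn the context-specific performance of $W$ workers while their availability, their contexts and the task budgets change. Klos, Tekin, van der Schaar and Klein gave a hierarchical algorithm with one regret bound for all such arrival sequences. The strongest improvement would be an algorithm that attains, on each sequence, the minimax regret of that particular sequence. We determine how closely this can be approached: the best possible ratio is $W^{1/3}$, up to logarithmic factors. Every online algorithm loses a factor $\Omega(W^{1/3})$, even without contexts and with one worker per task. With contexts, the loss persists when the regret is polynomially large in the number of tasks. Conversely, we give a hierarchical algorithm that attains this ratio on every sequence, for arbitrary budgets, availability and Hölder continuous performance. The original algorithm and the standard upper confidence bound rule have ratio $\Omega(W)$.

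## I. Introduction

In *mobile crowdsourcing* (MCS), a platform hands tasks to mobile users whose performance it does not know. Users come and go, their performance depends on their situation, and different tasks pay for different numbers of workers.

Klos et al. [1] modeled this as a contextual bandit problem. A *local controller* (LC) in each device learns about its own worker, and the *mobile crowdsourcing platform* (MCSP) selects workers from the LCs' messages. For $W$ workers, $T$ tasks, context dimension $D$ and Hölder exponent $\alpha$, their algorithm HCL has regret $O(W^2T^{(2\alpha+D)/(3\alpha+D)}\log T)$ on any sequence of task and worker arrivals.

Arrival sequences differ greatly in difficulty. One reason is what [1] calls a *select-all-workers phase*. If a task can pay for everyone who is available, then all of them are observed at no regret. Whether it is worth testing a newcomer therefore depends on the future. A free observation may be imminent, or the worker may be about to leave.

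We ask how far the guarantee of [1] can be improved sequence by sequence. Let $R^*(\sigma)$ be the smallest worst-case regret of an algorithm designed for the arrival sequence $\sigma$. No bound for $\sigma$ can be smaller. Can one online algorithm come close to $R^*(\sigma)$ for all $\sigma$?

Our contributions are the following.

(i) We give a hierarchical algorithm with regret $\tilde O(W^{1/3})R^*(\sigma)$ on every sequence $\sigma$, with no additive term.

(ii) We prove that every online algorithm, including a centralized one, has regret at least $W^{1/3}R^*(\sigma)/32$ on some sequence. For HCL, the ratio is at least $(W-1)/4$.

(iii) We show that this is not a start-up effect. For fixed smoothness, the factor $\tilde\Omega(W^{1/3})$ remains on sequences whose regret is polynomial in $T$.

Sec. II reviews earlier work and Sec. III defines the model. Sec. IV presents the algorithm, Sec. V states the results, and Sec. VI concludes. The proofs are in the appendices.

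## II. Related Work

Stochastic bandits with unavailable arms were studied in [2], which gives the upper confidence bound (UCB) rule AUER. Smooth dependence on contexts is treated in [3], [4]. Several selections from a changing set of arms are treated in [1], [5] and, recently, [6]. Some of these upper bounds adapt to the contexts that occur. However, their optimality is measured over a class of sequences, whereas we compare with the optimum for each single sequence.

Free observations were studied in [7], [8], and the balance between optimism and pessimism given initial data in [9]. The closest work is by Gur and Momeni [10]. They characterize the regret, for a given minimum gap, as a function of the arrival times of auxiliary observations. They show that UCB and Thompson sampling attain it without knowing these times. While all arms are always available in [10], we allow availability to change and do not fix a gap. The conclusion is then reversed, and we find the exact polynomial loss. We are not aware of an earlier bound on this ratio.

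**Table I. Comparison with related work.**

| | [1] | [2] | [10] | This work |
|---|---|---|---|---|
| Changing availability | Yes | Yes | No | Yes |
| Varying number of selections | Yes | No | No | Yes |
| Worker-specific contexts | Yes | No | No | Yes |
| Lower bound for each sequence | No | No | Yes | Yes |
| Cost of not knowing the sequence | N/A | N/A | None in rate | $\tilde\Theta(W^{1/3})$ |

Several of our tools are borrowed. Processing arms by confidence level goes back to [11]. Arm-specific temperatures appear in [12], and logistic weights with a prescribed sum in [13]. Bump priors and change of measure are standard for lower bounds, as in [3]. The graph in Appendix C follows the depth-robust graphs of Erdős, Graham and Szemerédi [14].

## III. System Model

### A. Tasks and Workers

We use the model of [1] with maximum quality normalized to 1. There are $W\ge2$ workers. At task $t=1,\dots,T$, a nonempty set $\mathcal W_t$ of workers is available and the budget pays for $m_t\ge1$ of them.

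Worker $i\in\mathcal W_t$ has a joint context $y_{t,i}\in[0,1]^{D_i}$, consisting of an $X_i$-dimensional personal context and the task context. We assume $D_i\ge1$ and put $D:=\max_iD_i$. The *arrival sequence* is
$$\sigma:=\big(\mathcal W_t,\;m_t,\;(y_{t,i})_{i\in\mathcal W_t}\big)_{t\le T}.$$

The MCSP selects a set $\mathcal S_t$ of $\min\{m_t,|\mathcal W_t|\}$ available workers. A task is *contested* if $m_t<|\mathcal W_t|$. Otherwise it is a *select-all* task.

### B. Worker Performance

A *performance model* $P$ assigns to each worker $i$ and context $y$ a distribution on $[0,1]$ with mean $\theta_i(y)$. A declined task has performance 0. Performances are drawn independently, and those of the selected workers are observed.

**Assumption 1 (Hölder continuity).** For known $L>0$ and $0<\alpha\le1$, and all $i,y,y'$,
$$|\theta_i(y)-\theta_i(y')|\le d(y,y'):=L\|y-y'\|^\alpha .$$

Note that $d$ is a metric. We write $\theta_{t,i}:=\theta_i(y_{t,i})$.

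### C. Problem Formulation

An algorithm chooses $\mathcal S_t$, possibly at random, from the past observations and the arrivals up to task $t$. It knows $T$, $W$, $L$ and $\alpha$. Let $\mathcal S_t^*$ be a selection with the largest total mean. Define
$$R(A,\sigma):=\sup_P\;\mathrm E\sum_{t=1}^T\Big(\sum_{i\in\mathcal S_t^*}\theta_{t,i}-\sum_{i\in\mathcal S_t}\theta_{t,i}\Big),\qquad R^*(\sigma):=\inf_AR(A,\sigma),$$
where $P$ ranges over the models satisfying Assumption 1.

The infimum is taken after $\sigma$ is fixed, so the benchmark may have all future arrivals built in. It cannot infer performance from them, because it must work for every $P$. We seek one algorithm $A$ for which $R(A,\sigma)/R^*(\sigma)$ is small for all $\sigma$.

## IV. A Hierarchical Algorithm with Annealed Worker Selection

We call the algorithm *Hierarchical Annealed Selection* (HAS). Let $\phi(z):=1/(1+e^{-z})$ and
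$$H:=\lceil100\log(2TW)\rceil,\quad \rho:=200,\quad \beta_k:=\rho^k,\quad n_k:=2H\beta_k^2,\quad \kappa:=e^3W^{1/3}.$$
Each LC reports an estimate and a *level*, which describes the accuracy of that estimate.

**Algorithm 1: HAS at LC $i$, for a task $t$ with $i\in\mathcal W_t$.**

1. Let $\ell_{t,i}$ be the largest $k\ge1$ such that worker $i$ was selected at least $n_k$ times before task $t$ at contexts within $d$-distance $1/(2\beta_k)$ of $y_{t,i}$.
2. Let $\hat\theta_{t,i}$ be the mean performance in the first $n_k$ of these selections. If no such $k$ exists, set $\ell_{t,i}=0$ and $\hat\theta_{t,i}=0$.
3. Send $(\hat\theta_{t,i},\ell_{t,i})$ to the MCSP. If selected, record the context and the performance.

The MCSP fixes selection probabilities $q_{t,i}$, beginning with the least known workers.

**Algorithm 2: HAS at the MCSP, for task $t$.**

1. If the task is select-all, set all $q_{t,i}=1$ and go to step 3.
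2. For $k=0,1,\dots$, while $\mathcal A_k:=\{i\in\mathcal W_t:\ell_{t,i}\ge k\}$ is nonempty, put
$$q_i^k:=\phi\big(\beta_k\hat\theta_{t,i}+\mathbb 1\{\ell_{t,i}=k\}\log\kappa-\mu_k\big),\qquad i\in\mathcal A_k .$$
Choose $\mu_k$ so that these values and the probabilities already fixed sum to $m_t$. Fix $q_{t,i}:=q_i^k$ for the workers of level $k$.
3. Draw $\mathcal S_t$ with inclusion probabilities $q_{t,i}$.

The number $\mu_k$ exists because, by induction, the remaining mass lies strictly between $0$ and $|\mathcal A_k|$. Step 3 can use systematic sampling [15]: lay intervals of lengths $q_{t,i}$ end to end, and select those hit by a uniformly shifted copy of the integers.

Unlike UCB, HAS compares a poorly known worker with its competitors as if they were all equally poorly known. A newcomer facing many similar competitors is therefore rarely tested.

The factor $\kappa$ partly offsets this caution. Roughly, exploration then costs $\kappa$ times the unavoidable amount. In return, a good worker is sampled at most $W/\kappa$ times too rarely, which inflates its estimation error by $\sqrt{W/\kappa}$. The two factors meet at $\kappa\approx W^{1/3}$.

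## V. Theoretical Analysis

### A. Upper Bound on Regret

**Theorem 1 (Bound for every arrival sequence).** There is a constant $C_D$, depending only on $D$, such that every arrival sequence satisfies
$$R(\mathrm{HAS},\sigma)\le C_D\,W^{1/3}\log^8(2TW)\;R^*(\sigma).$$

Appendix A contains the proof. In particular, any worst-case regret bound for any algorithm on any family of sequences transfers to HAS up to this factor.

### B. Lower Bounds on Regret

The exponent $1/3$ cannot be improved.

**Theorem 2 (Lower bound without contexts).** Let $W\ge9$ and $T\ge2W^4$. For every algorithm $A$ there is a sequence $\sigma$, with constant contexts and $m_t=1$ for all $t$, such that
$$R(A,\sigma)\ge\tfrac1{32}W^{1/3}R^*(\sigma)>0 .$$

**Corollary 1 (Ratio of HCL and AUER).** For the same $W$ and $T$, there is a sequence with $R^*(\sigma)\le2$ on which HCL and AUER have worst-case regret at least $(W-1)/2$.

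Both statements are proved in Appendix B. The regret forced there is of order $W$, so one might hope to absorb it in an additive term. The next theorem, proved in Appendix C, excludes this.

**Theorem 3 (Lower bound for long horizons).** Let $X_i=X>\alpha$ for all $i$. There are $c,C_0>0$, depending only on $L,\alpha,X$, with the following property. If $W^{C_0}\le T\le\exp(W^{1/4})$, then for every algorithm $A$ there is a sequence $\sigma$ with $m_t=1$ for all $t$ and
$$R(A,\sigma)\ge c\Big(\frac{W}{\log^4T}\Big)^{1/3}R^*(\sigma)+c\,W^{-3}\,T^{\frac{\alpha+X}{2\alpha+X}} .$$

The exponent of $T$ here is the usual minimax exponent for $X$-dimensional Hölder contexts [3].

### C. Communication, Storage and Assessment Requirements

An available LC sends two numbers per task and never sends its personal context. Unlike HCL, HAS stores its observations and assesses every completed task. Theorems 2 and 3 hold with unlimited communication, storage and assessments.

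## VI. Conclusion

In the MCS model of [1], an online algorithm can approach the minimax regret of every arrival sequence within a factor $\tilde\Theta(W^{1/3})$, and no closer. The loss comes from not knowing future arrivals. Keeping contexts local does not change the exponent. We have not optimized the constants or logarithmic factors, and the best ratio under a limit on quality assessments remains open.

## Appendix A: Proof of Theorem 1

Fix $\sigma$ and $P$, and write $R^*=R^*(\sigma)$. We assume that some task is contested, since otherwise the regret is zero. In this appendix, $\lesssim$ hides constants depending only on $D$.

Put $\eta:=e^{-H}\le(2TW)^{-100}$. A *pair* is a tuple $(t,i)$ with $i\in\mathcal W_t$. Its past neighborhood is
$$B_{t,i}(r):=\{s\le t:\ i\in\mathcal W_s,\ d(y_{s,i},y_{t,i})\le r\}.$$

We compare both HAS and the benchmark with a soft version of the optimal selection. For a contested task and $\beta\ge1$, let
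$$\pi_{t,i}(\beta):=\phi(\beta\theta_{t,i}-\nu_t(\beta)),\qquad v_{t,i}(\beta):=\pi_{t,i}(\beta)\big(1-\pi_{t,i}(\beta)\big),$$
where $\nu_t(\beta)$ is determined by $\sum_i\pi_{t,i}(\beta)=m_t$. For select-all tasks, put $\pi=1$ and $v=0$. We often use $\phi(z)(1-\phi(z))\le e^{-|z|}$.

**Lemma 1 (Properties of the soft selection).** Fix a contested task and omit $t$. Let $\mathbf 1^*$ be the indicator vector of $\mathcal S^*$, let $V:=\sum_iv_i$, and let $u$ be the midpoint of the $m$-th and $(m+1)$-th largest means.

- (a) $|\nu(\beta)-\beta u|\le\log(2W)$.
- (b) $\|\pi(\beta)-\mathbf 1^*\|_1$ is nonincreasing in $\beta$ and lies in $[V(\beta),4V(\beta)]$.
- (c) $\pi_i(\beta')\le W\pi_i(\beta)$ for $\beta'\ge\beta$.
- (d) $|\pi_i(\beta')-\pi_i(\beta)|\le4\max_{[\beta,\beta']}v_i$ for $\beta'\ge\beta$.
- (e) $|\mathrm d\log v_i/\mathrm d\log\beta|\le4H$ wherever $v_i\ge\eta$.

*Proof.* We have
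$$\sum_{j\in\mathcal S^*}(1-\pi_j)=\sum_{j\notin\mathcal S^*}\pi_j=\tfrac12\|\pi-\mathbf 1^*\|_1.\tag{1}$$

(a) Let $a=\nu-\beta u\ge0$; the other sign is symmetric. Let $2g/\beta$ be the gap between the $m$-th and $(m+1)$-th largest means. By (1), $\phi(a-g)\le W\phi(-a-g)$. Hence $W\ge(1+e^{g+a})/(1+e^{g-a})\ge e^a/2$.

(b), (c) When $\beta$ increases, the change in the log-odds of $\pi_j$ is nondecreasing in $\theta_j$, and the total mass stays fixed. So the mass of any set of lowest-ranked workers cannot increase. For the complement of $\mathcal S^*$, this gives monotonicity in (b). The set $\{j:\theta_j\le\theta_i\}$ has mass between $\pi_i$ and $W\pi_i$, which gives (c).

The lower bound in (b) holds term by term. For the upper bound, all terms in one of the two sums in (1) are at most $1/2$, so that sum is at most $2V$.

(d) If $\pi_i$ crosses $1/2$, the maximum is $1/4$. Otherwise use $\min\{\pi_i,1-\pi_i\}\le2v_i$.

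(e) Let $g_j=\beta\theta_j-\nu$. Differentiating $\sum_j\pi_j=m$ gives $\beta g_i'=g_i-\sum_jv_jg_j/V$. Here $|g_i|\le H$ and $V\ge\eta$. Splitting at $|g_j|=2H$ gives
$$\sum_jv_j|g_j|\le2HV+2HW\eta^2\le3HV.$$
Finally, $|\mathrm d\log v_i/\mathrm dg_i|\le1$. ∎

Next, we show that no algorithm can avoid paying for the uncertainty $v$, even if it knows $\sigma$.

**Lemma 2 (Lower bound for $R^*$).** Let $\beta\ge1$ and $0<\delta\le1/\beta$. Let $\mathcal G$ be the set of pairs with
$$v_{t,i}(\beta)\ge\eta\qquad\text{and}\qquad\sum_{s\in B_{t,i}(\delta)}\pi_{s,i}(\beta)\le N:=\delta^{-2}.$$
Then $\delta\sum_{\mathcal G}v_{t,i}(\beta)\lesssim H^3R^*$.

*Proof.* We bound the Bayes regret of an arbitrary algorithm. Omit the argument $\beta$, and put $z_{t,i}:=\beta\theta_{t,i}$ and $J:=200H$.

*Step 1: the prior.* For each worker, independently, take a uniformly shifted grid of cubes of side $h$, where $L(\sqrt Dh)^\alpha=\delta$. Each cube has $d$-diameter at most $\delta$. Let
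$$\psi_i(y):=\min\{1,\;200D\operatorname{dist}(y,\text{faces of the grid})/h\},$$
with Euclidean distance. For fixed $y$, we have $\psi_i(y)=1$ with probability at least $0.99$.

For each cube, independently, draw $\xi$ with density $e^{-\operatorname{dist}(\xi,[0,J])}/(J+2)$. Let $\omega$ be $\xi$ clipped to $[-J,2J]$. Performances are Bernoulli with mean
$$\tilde\theta_i(y):=\tfrac12+\epsilon\big(\beta\theta_i(y)+\psi_i(y)\,\omega\big),\qquad\epsilon:=c\delta/H,$$
where $\omega$ belongs to the cube containing $y$.

The function $\psi_i\omega$ vanishes on the faces. Its increment between $y$ and $y'$ is at most
$$400DJ\min\{1,\|y-y'\|/h\}\le400D^{3/2}J\,d(y,y')/\delta .$$
Also $\epsilon\beta\le c$. For small $c=c(D)$, the model therefore satisfies Assumption 1 and has means in $[1/4,3/4]$.

Call $\tilde z_{t,i}:=z_{t,i}+\psi_i(y_{t,i})\omega$ the *score* of a pair. Scores of different workers are independent. Let $U_{t,i}$ be the $m_t$-th largest score of the other available workers, or $-\infty$ for a select-all task. The regret of a contested task is at least
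$$\frac\epsilon2\Big(\sum_{i\in\mathcal S_t}(U_{t,i}-\tilde z_{t,i})_++\sum_{i\in\mathcal W_t\setminus\mathcal S_t}(\tilde z_{t,i}-U_{t,i})_+\Big).\tag{2}$$
Indeed, matching wrongly selected with wrongly rejected workers shows that each sum is at most the regret divided by $\epsilon$.

*Step 2: cheap observations are rare.* Call a pair *cheap* if $U_{t,i}<z_{t,i}+1$. We claim
$$\Pr[(t,i)\text{ is cheap}]\le20\pi_{t,i}+We^{-J}.\tag{3}$$
Omit $t$ and assume $\pi_i\le1/20$. The last term accounts for clipping, so we may use $\xi$ in place of $\omega$.

For $j\ne i$, put $g=z_i+1-z_j$. If $g>0$, then $\Pr[\psi_j\xi\ge g]\ge e^{-g}/3$. If $g\le0$, then $\Pr[\psi_j\xi<g]\le e^g/(J+2)$. In both cases, the odds that $j$ scores at least $z_i+1$ are at least
$$\frac{e^{-g}}3=\gamma\frac{\pi_j}{1-\pi_j},\qquad\gamma:=\frac{1-\pi_i}{3e\pi_i}\ge\frac1{9\pi_i}>1.$$
Let $K$ count these workers. By Markov's inequality for $\gamma^{-K}$, and since $1-\pi_j+\gamma\pi_j\ge\gamma^{\pi_j}$,
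$$\Pr[K\le m-1]\le\gamma^{m-1}\prod_{j\ne i}\frac1{1-\pi_j+\gamma\pi_j}\le\gamma^{-(1-\pi_i)}\le20\pi_i .$$
This proves (3).

*Step 3: the threshold is within reach.* We claim that if $v_i\ge\eta$, then
$$\Pr[\nu\le U_i\le\nu+J]\ge0.8.\tag{4}$$

Let $Q=\{j:z_j\ge\nu-2H\}$, which contains $i$, and let $b=|Q|-m$. Then
$$\eta\le\sum_{j\in Q}(1-\pi_j)=b+\sum_{j\notin Q}\pi_j\le b+W\eta^2,$$
so $b\ge1$. If $U_i<\nu$, at least $b$ members of $Q$ score below $\nu$.

For $z_j\ge\nu$, scoring below $\nu$ has probability at most $e^{\nu-z_j}/(J+2)$. For the other $j\in Q$, it has probability at most $0.01+\Pr[\xi<2H]\le0.025$. Both bounds are at most $0.05(1-\pi_j)$. Markov's inequality gives $\Pr[U_i<\nu]\le0.1$.

Similarly, let $Q'=\{j:z_j\le\nu+2H\}$ and $b'=m-|\mathcal W_t\setminus Q'|$. Then $\eta\le\sum_{Q'}\pi_j\le b'+W\eta^2$, so $b'\ge1$. If $U_i>\nu+J$, at least $b'$ members of $Q'$ score above $\nu+J$. Each does so with probability at most $\Pr[\xi>J+\nu-z_j]\le0.05\pi_j$. Markov's inequality now proves (4).

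Call $(t,i)\in\mathcal G$ a *test* if

- $\psi_i(y_{t,i})=1$,
- $\nu_t\le U_{t,i}\le\nu_t+J$, and
- at most $210N$ pairs $(s,i)$ with $s\in B_{t,i}(\delta)$ are cheap.

By (3), the expected number of these cheap pairs is at most $21N$. Together with (4), this shows that each member of $\mathcal G$ is a test with probability at least $1/2$. Being a test does not depend on the variables $\omega$ of worker $i$.

*Step 4: one cube.* Fix a cube of worker $i$, and condition on the whole prior except its variable $\omega$. Let $r(\omega)$ be the expected total of those terms inside the parentheses of (2) that belong to this cube.

For an integer $a\in[-H,H]$, let $\mathcal T$ be the set of tests in the cube with $a\le\nu_t-z_{t,i}<a+1$. Suppose it is nonempty, with last task $t^*$. Every appearance of $i$ in the cube up to $t^*$ belongs to $B_{t^*,i}(\delta)$.

Write $a_\pm=\max\{\pm a,0\}$ and consider
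$$\omega^-\in[-a_--2,\,-a_--1],\qquad\omega^+\in[J+a_++2,\,J+a_++3].$$
These intervals have probabilities $p^-\gtrsim e^{-a_-}/H$ and $p^+\gtrsim e^{-a_+}/H$. Under $\omega^-$, selecting $i$ in the cube costs at least 1 at every pair that is in $\mathcal T$ or is not cheap. Under $\omega^+$, rejecting $i$ at a pair in $\mathcal T$ costs at least 1.

Let $E$ be the event that $i$ is selected more than $211N$ times in the cube up to $t^*$. If $\Pr_{\omega^-}[E]\ge1/4$, then $r(\omega^-)\ge N/4$.

Otherwise, stop the history at the selection that exceeds $211N$, before its outcome is seen. The two laws of the stopped history have Kullback–Leibler divergence $O(NJ^2\epsilon^2)=O(c^2)$. For small $c$, Pinsker's inequality bounds their total variation distance by $1/4$. Thus each pair in $\mathcal T$ satisfies
$$\Pr\nolimits_{\omega^+}[i\notin\mathcal S_t]\ge\Pr\nolimits_{\omega^-}[i\notin\mathcal S_t,\,E^c]-\tfrac14\ge\Pr\nolimits_{\omega^-}[i\notin\mathcal S_t]-\tfrac12 .$$
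It follows that $r(\omega^-)+r(\omega^+)\ge|\mathcal T|/2$.

Averaging over the two intervals gives
$$\mathrm E\,r(\omega)\ge\min\big\{p^-N/4,\ \min\{p^-,p^+\}\,|\mathcal T|/2\big\}.$$
Now $N\ge\sum_{\mathcal T}\pi\gtrsim e^{-a_+}|\mathcal T|$, and $v\le e^{1-|a|}$ on $\mathcal T$. Hence $\mathrm E\,r(\omega)\gtrsim H^{-1}\sum_{\mathcal T}v$.

Average over the $2H+1$ values of $a$, sum over cubes, and take expectations. By (2), the Bayes regret is $\gtrsim\epsilon H^{-2}\sum_{\mathcal G}v$. ∎

Lemma 2 holds for any means satisfying Assumption 1. With constant means, $\beta=1$ and $\delta=T^{-1/2}$, it gives $R^*\gtrsim1/(W\sqrt TH^3)$. Consequently
$$(TWH)^3\eta\lesssim R^*,\tag{5}$$
which will absorb all small additive errors.

**Lemma 3 (Concentration).** With probability at least $1-6TWH\eta$, every pair satisfies $|\hat\theta_{t,i}-\theta_{t,i}|\le1/\beta_{\ell_{t,i}}$, and, whenever $\ell_{t,i}\le k\le H$,
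$$\sum_{s\in B_{t,i}(1/(2\beta_{k+1}))}q_{s,i}\le N_k:=6H\beta_{k+1}^2.\tag{6}$$

*Proof.* A level-$k$ estimate has bias at most $1/(2\beta_k)$. Its noise exceeds this amount with probability at most $2\eta$, by the Azuma–Hoeffding inequality for the first $n_k$ selections in a fixed ball.

Over a fixed set of tasks, $\exp\sum_s(q_{s,i}/2-\mathbb 1\{i\in\mathcal S_s\})$ is a supermartingale. So, except with probability $\eta$, the sum of the $q_{s,i}$ is at most $2H$ plus twice the number of selections. In (6), that number is at most $n_{k+1}$. All levels are below $H$, and a union bound completes the proof. ∎

From now on we fix a run of HAS on this event. Omitting the indices $(t,i)$, write
$$\pi^k:=\pi(\beta_k),\qquad v^k:=v(\beta_k),\qquad w^k:=\max_{\beta_k\le\beta\le\beta_{k+2}}v(\beta).$$
Define the following sums over pairs:
$$Z_k:=\sum_{\ell<k}\big(|q-\pi^k|+v^k\big),\qquad Y_k:=\sum_{\ell=k}\min\{q,\kappa v^k\},\qquad F_k:=\sum_{\ell\le k}\min\{W^{2/3}q,\,w^k\}.$$
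They measure the error in probabilities already fixed, the amount of exploration, and the uncertainty left unresolved. The next lemma bounds the last two in terms of $R^*$.

**Lemma 4 (Charging to $R^*$).** For $k\le H$, $\Lambda>0$ and $\Lambda'\ge\max\{1,\Lambda\}$,
$$\sum_{\ell\le k}\min\{\Lambda q,w^k\}\le CH^{11/2}\sqrt{\Lambda'}\,\beta_kR^*+\frac\Lambda{\Lambda'}Z_{k+2},$$
where $C$ depends only on $D$.

*Proof.* Put $N=\Lambda'N_k$, $r=1/(2\beta_{k+1})$ and $\delta_0=1/(\rho\sqrt N)$. Then $\delta_0\le\min\{1/\beta_{k+2},r/4\}$. Let $\bar\pi$ be the maximum of $\pi(\beta)$ on $[\beta_k,\beta_{k+2}]$. By Lemma 1(d), $\bar\pi\le\pi^{k+2}+4w^k$.

For every pair, let $\delta_{t,i}$ be the largest $\delta\in\{\delta_0,\delta_0/2,\dots\}$ such that $\sum_{s\in B_{t,i}(\delta)}\bar\pi_{s,i}\le\delta^{-2}$. Only $O(H)$ values occur, since the sum is at most $T$.

Cover $[\beta_k,\beta_{k+2}]$ by $O(H)$ points with logarithmic spacing at most $1/(4H)$. If $w^k\ge3\eta$, Lemma 1(e) gives $v(\beta)\ge w^k/e\ge\eta$ at one of them. Apply Lemma 2 to each point and each value of $\delta$, and use (5) for the remaining pairs. This yields
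$$\Sigma:=\sum_{(t,i)}\delta_{t,i}w^k_{t,i}\lesssim H^5R^*.$$

Pairs with $\delta_{t,i}=\delta_0$ contribute at most $\Sigma/\delta_0$ to the sum in the lemma. Among the other pairs of level at most $k$, repeatedly choose a latest remaining pair $(t,i)$ as a *center*, and remove all $(s,i)$ with $s\in B_{t,i}(r)$. By (6), each center accounts for at most $\Lambda N_k$. The sets $B_{t,i}(r/2)$ of different centers of one worker are disjoint. It remains to count the centers.

Every $s\in B_{t,i}(r/2)$ has $\ell_{s,i}\le k+1$. Indeed, the balls that define its levels $k+2,k+3,\dots$ lie within distance $r$ of $y_{t,i}$, and so contain fewer than $n_{k+1}$ earlier selections. Hence at most $Z_{k+2}/N$ centers have $\sum_{B_{t,i}(r/2)}|q-\pi^{k+2}|\ge N$. They account for at most $(\Lambda/\Lambda')Z_{k+2}$.

For any other center, (6) gives $\sum_{B_{t,i}(r/2)}\pi^{k+2}\le2N$. Start at $s=t$. While $B_{s,i}(2\delta_{s,i})$ contains some $s'$ with $\delta_{s',i}<\delta_{s,i}$, move to $s'$. The radii at least halve at each move and sum to at most $2\delta_0\le r/2$. So the final set $B=B_{s,i}(2\delta_{s,i})$ lies in $B_{t,i}(r/2)$.

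By maximality of $\delta_{s,i}$, and since $(2\delta_{s,i})^{-2}\ge\rho^2N$,
$$4\sum_Bw^k\ge(2\delta_{s,i})^{-2}-2N\ge\delta_{s,i}^{-2}/8.$$
Every $s'\in B$ has $\delta_{s',i}\ge\delta_{s,i}$, so $B$ contributes at least $1/(32\delta_{s,i})\ge1/(16\delta_0)$ to $\Sigma$. There are thus at most $16\delta_0\Sigma$ such centers. They account for at most $16N\delta_0\Sigma\le\Sigma/\delta_0$.

Since $1/\delta_0\lesssim\sqrt{H\Lambda'}\,\beta_k$, the lemma follows. ∎

It remains to relate these sums to the loss of HAS.

**Lemma 5 (Loss of the annealed selection).** For all $k\ge0$,
$$Z_{k+1}\le10F_k+81\sum_{j\le k}(Z_j+Y_j).\tag{7}$$
Moreover,
$$\sum_{(t,i)}\big(\mathbb 1\{i\in\mathcal S_t^*\}-q_{t,i}\big)\theta_{t,i}\lesssim H\sum_{k\ge0}\frac{Z_k+Y_k}{\beta_k}+TWH^2\eta.\tag{8}$$

*Proof.* Select-all tasks contribute zero to all terms. It suffices to prove both statements with the sums restricted to one contested task.

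Extend $q^k$ by $q_i^k=q_i$ outside $\mathcal A_k$. Let $\Delta_k=\mu_k-\nu(\beta_k)$, or $\Delta_k=0$ if $\mathcal A_k$ is empty. For $i\in\mathcal A_k$, the log-odds of $q_i^k$ exceed those of $\pi_i^k$ by
$$s_i=\varepsilon_i+\mathbb 1\{\ell_i=k\}\log\kappa-\Delta_k,\qquad|\varepsilon_i|\le1.$$
The identity $q_i^k-\pi_i^k=v_i^k(e^{s_i}-1)/(1+\pi_i^k(e^{s_i}-1))$ gives
$$(1-e^{-|s_i|})\,v_i^k\le|q_i^k-\pi_i^k|\le e^{|s_i|}v_i^k .$$
We distinguish three cases.

*Case A: $|\Delta_k|\le2$.* Workers of level $k$ have $0\le s_i\le\log\kappa+3$. Hence $\sum_{\ell_i=k}|q_i-\pi_i^k|\le e^3Y_k$.

*Case B: $\Delta_k<-2$.* All $s_i$ are positive. Since $q^k$ and $\pi^k$ have the same sum, $\sum_{\mathcal A_k}|q_i^k-\pi_i^k|\le Z_k$.

*Case C: $\Delta_k>2$.* Only workers of level $k$ can have $q_i^k>\pi_i^k$, and their total excess is at most $Y_k$. Hence $\sum_{\mathcal A_k}|q_i^k-\pi_i^k|\le Z_k+2Y_k$. Workers of higher level have $s_i\le-1$ and so $v_i^k\le2|q_i^k-\pi_i^k|$. Workers of level $k$ have $v_i^k\le\min\{q_i,v_i^k\}+|q_i-\pi_i^k|$. In this case, therefore,
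$$V(\beta_k)\le5(Z_k+Y_k).\tag{9}$$

In all three cases,
$$\sum_{\ell_i\le k}|q_i-\pi_i^k|\le21(Z_k+Y_k).\tag{10}$$

To prove (7), first suppose that Case C occurs at some stage $j\le k$. Lemma 1(b) and (9) give
$$\|\pi^k-\pi^{k+1}\|_1+V(\beta_{k+1})\le12V(\beta_j)\le60(Z_j+Y_j).$$
Adding (10) proves (7).

Otherwise, each worker of level $j\le k$ has $s_i\ge\log\kappa-3$ at stage $j$. Thus $q_i\ge\frac12\min\{1,W^{1/3}\pi_i^j\}$, and Lemma 1(c) gives
$$w_i^k\le\min\{1,W\pi_i^j\}\le2W^{2/3}q_i .$$
Hence $\sum_{\ell_i\le k}w_i^k\le2F_k$. By Lemma 1(d), $|\pi_i^k-\pi_i^{k+1}|+v_i^{k+1}\le5w_i^k$. Adding (10) again proves (7).

To prove (8), take $u$ from Lemma 1. The loss of the task equals $\int_0^1G(q,g)\,\mathrm dg$, where
$$G(q,g):=\sum_{\theta_i>u+g}(1-q_i)+\sum_{\theta_i<u-g}q_i .$$
Let $g_k=3H/\beta_k$. If $|\theta_i-u|>g_k$, Lemma 1(a) shows that the log-odds of $\pi_i^k$ have the sign of $\theta_i-u$ and magnitude at least $2H$. In Case A, $|s_i|\le H$ on $\mathcal A_k$. In Cases B and C, $\|q^k-\pi^k\|_1\le2(Z_k+Y_k)$. In every case,
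$$G(q^k,g_k)\le2(Z_k+Y_k)+W\eta.\tag{11}$$

Later stages nearly preserve this bound. Specifically, for $j\ge1$ and $g\ge0$,
$$G(q^j,g+g_j)\le G(q^{j-1},g)+2W\eta.\tag{12}$$
To see this, note that two members of $\mathcal A_j$ whose means differ by more than $g_j$ have log-odds under $q^j$ differing by at least $2H$. So one of the following holds:

- All members with $\theta_i>u+g+g_j$ have $q_i^j\ge1-\eta$.
- All members with $\theta_i\le u+g$ have $q_i^j\le\eta$. Then stage $j$ removes at most $W\eta$ mass from $\{i:\theta_i>u+g\}$.

Probabilities outside $\mathcal A_j$ do not change. Either alternative therefore bounds the first sum in $G$ with error $W\eta$. The second sum is symmetric, which proves (12).

There are at most $H$ stages, and $\sum_{j>k}g_j\le g_k$. By (11) and (12),
$$G(q,2g_k)\le2(Z_k+Y_k)+3HW\eta.$$
Since $G$ is nonincreasing in $g$, integrating over $[2g_k,2g_{k-1}]$ for $k\ge1$ proves (8). ∎

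*Proof of Theorem 1.* Let $\mathcal Z=\sum_kZ_k/\beta_k$, and define $\mathcal Y$ and $\mathcal F$ likewise. These series converge, since $Z_k,Y_k,F_k\le2TW$. As $Z_0=0$, (7) gives
$$\mathcal Z\le\frac{10}\rho\mathcal F+\frac{81}{\rho-1}(\mathcal Z+\mathcal Y).$$
With $\rho=200$, this implies $\mathcal Z\le\mathcal F+\mathcal Y$.

Apply Lemma 4 to $F_k$ with $(\Lambda,\Lambda')=(W^{2/3},4\rho^2W^{2/3})$, and to $Y_k/\kappa$ with $(\Lambda,\Lambda')=(1/\kappa,4\rho^2)$. For $k\le H$, we obtain
$$F_k+Y_k\le C'H^{11/2}W^{1/3}\beta_kR^*+\frac{Z_{k+2}}{2\rho^2}.$$
Divide by $\beta_k$ and sum. The terms with $k>H$ total $O(TW\eta)$ and are covered by (5). Thus
$$\mathcal F+\mathcal Y\le C''H^{13/2}W^{1/3}R^*+\mathcal Z/2,$$
and so $\mathcal Z+\mathcal Y\lesssim H^{13/2}W^{1/3}R^*$.

The regret is the expectation of the left side of (8). By (5), the last term of (8) and the failure event of Lemma 3 contribute $\lesssim R^*$. The regret is therefore $\lesssim H^{15/2}W^{1/3}R^*$, uniformly in $P$. ∎

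## Appendix B: Proofs of Theorem 2 and Corollary 1

Here and in Appendix C, $m_t=1$. A *solo* task has exactly one available worker. Sequences are padded to length $T$ with solo tasks. We use the fact that Exp3, on two arms with rewards in $[0,1]$, has expected regret at most $2\sqrt n$ against the better mean in $n$ rounds [16, Theorem 3.1].

*Proof of Theorem 2.* Let $g=\lfloor(W-1)^{1/3}\rfloor\ge2$ and $n=g^2$. Split workers $1,\dots,gn$ into $g$ consecutive groups of size $n$, and designate one *leaver* in each group.

The sequence begins with $W^3$ solo tasks of an additional worker $0$. Then, for $i=1,\dots,gn$, it contains:

1. The *trial* of $i$. It has $n$ tasks, in which workers $0,\dots,i$ are available except for the leavers of earlier groups.
2. $W^3$ solo tasks of worker $i$.

Its length is at most $2W^4$.

*An algorithm that knows the sequence.* In the trial of $i$, let $\hat\imath$ be the available competitor with the best solo mean. If $i$ is not a leaver, always select $\hat\imath$. If $i$ is a leaver, run Exp3 on $\{i,\hat\imath\}$.

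For any $P$, the expected maximum error of the solo means is at most $\sqrt{W/(4W^3)}$. Using $\hat\imath$ in place of the best competitor thus costs at most $1/W$ per trial task, and at most $n$ in total.

All earlier non-leavers are present in each trial. Ignoring the new non-leavers therefore costs at most
$$n\sum_{\text{non-leavers }i\ge1}\Big(\theta_i-\max_{\text{non-leavers }j<i}\theta_j\Big)_+\le n,$$
since the sum telescopes. The leavers cost at most $2g\sqrt n=2n$. Hence $R^*(\sigma)\le4g^2$ for every choice of leavers.

*An arbitrary algorithm.* Choose the leavers uniformly and independently. Let performance be deterministic: $1/2$ for worker $0$, $1$ for leavers, and $0$ for all others.

Fix a group, the earlier leavers and the randomness of $A$. The arrivals during this group do not depend on its leaver. Consider the fictitious run in which all its members return $0$. Let $a_j\in\{0,1\}$ indicate whether its $j$-th member is selected during its own trial.

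If that member is the leaver, the real run agrees with the fictitious one until the leaver is first selected. The regret in this group is then at least
$$\tfrac12\sum_{j'<j}a_{j'}+\tfrac n2(1-a_j).$$
Its average over $j$ is
$$\frac1{2n}\sum_{j=1}^n\big((n-j)a_j+n(1-a_j)\big)\ge\frac{n-1}4 .$$
So some choice of leavers has $R(A,\sigma)\ge g(g^2-1)/4$. By (5), $R^*(\sigma)>0$. The ratio is at least $3g/64\ge W^{1/3}/32$. ∎

*Proof of Corollary 1.* Use the same construction with $W-1$ trials of length 1 and no leavers. The calculation above gives $R^*(\sigma)\le2$.

Let worker $0$ have performance 1 and all others 0. AUER selects the untested worker in every trial. HCL chooses at random from a set of under-explored workers that contains the untested one, so it selects worker $0$ with probability at most $1/2$. ∎

## Appendix C: Proof of Theorem 3

Constants in this appendix depend only on $L,\alpha,X$. For a power of two $Q=2^h$, put $\Delta=1/\lceil Q^{\alpha/X}/L\rceil$ and $N=\Delta^{-2}$. Choose the largest $Q$ with $3W^4QN\le T$. Since $X>\alpha$, a sufficiently large $C_0$ ensures
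$$W/\Delta\le Q\qquad\text{and}\qquad Q/\Delta\gtrsim(T/W^4)^{\frac{\alpha+X}{2\alpha+X}}.\tag{13}$$

Keep the task context constant. Choose $Q$ personal contexts on a grid, with pairwise $d$-distance at least $\Delta$. An *arm* $(a,i)$ is worker $i\in\{1,\dots,W-1\}$ in context number $a\in\{1,\dots,Q\}$. Worker $0$ stays in one context.

**Lemma 6 (Few records).** Each arm $(a,i)$ can be given a set of *rivals*, containing at most one arm $(a',j)$ with $a'<a$ for each $j\ne i$, such that the following holds. Let $f$ be a function on any set of arms, taking at most $M$ real values. Call an arm of that set a *record* if its value strictly exceeds those of all its rivals in the set. Then there are at most $MW+O(Q\log^3T)$ records.

*Proof.* For each $(a,i)$ and $j\ne i$, independently, pick uniformly one of the $h$ dyadic intervals of length at least 2 that contain $a$. If $a$ lies in its right half, pick $a'$ uniformly in its left half and make $(a',j)$ a rival.

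Let $\gamma=\lceil4h\log W\rceil$. Fix a dyadic interval $I$ and two sets $\mathcal U_0,\mathcal U_1$ of $\gamma|I|$ arms each, with contexts in its left and right halves respectively. Each worker owns at most $|I|/2$ arms of $\mathcal U_0$. So the probability that no member of $\mathcal U_1$ has a rival in $\mathcal U_0$ is at most
$$\exp(-\gamma^2|I|/h)\le W^{-4\gamma|I|}.$$
There are fewer than $2^h$ intervals, and at most $W^{2\gamma|I|}$ choices of the two sets for each. By a union bound, we can fix the rivals so that such a rival always exists.

Now consider $f$. For every $I$, mark the $\gamma|I|$ records of largest value in its left half and the $\gamma|I|$ records of smallest value in its right half. If a half has fewer records, mark all of them. This marks at most $2\gamma hQ$ arms.

Suppose that unmarked records $u$ in the left half and $v$ in the right half have $f(u)\ge f(v)$. Then both marked sets have full size, and every value in the left one is at least every value in the right one. Some record in the right set has a rival in the left set, a contradiction.

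Hence unmarked records in different contexts have different values, and there are at most $MW$ of them. ∎

*Proof of Theorem 3.* Let $n=2\lceil(W/\log^4T)^{2/3}\rceil$. Make each arm a *leaver* independently with probability $1/n$.

The sequence begins with $W^3N$ solo tasks of worker $0$. Then, for each arm $v$ in lexicographic order, it contains:

1. A short period of $N$ solo tasks of $v$.
2. A trial of $nN$ tasks with $v$, worker $0$, and the non-leaving rivals of $v$.
3. A long period of $W^3N$ solo tasks of $v$.

Its length is at most $3W^4QN\le T$.

*An algorithm that knows the sequence.* Put $\Gamma=4\Delta\sqrt{\log T}$. By Hoeffding's inequality, with probability at least $1-1/T$, all short-period means are accurate to $\Gamma/2$ and all long-period means to $\Gamma/(2W)$. The complementary event costs at most 1.

In the trial of $v$, let $\hat v$ be the competitor with the best long-period mean. If $v$ is a leaver, run Exp3 on $\{v,\hat v\}$. Otherwise select $v$ if its short-period mean exceeds the long-period mean of $\hat v$ by more than $\Gamma$, and select $\hat v$ if not.

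Using $\hat v$ in place of the best competitor costs at most $\Gamma/W$ per trial task. In addition, each leaver costs at most $2\sqrt{nN}$. Each non-leaver costs at most
$$nN\min\{2\Gamma,(\theta_v-\mu_v)_+\},$$
where $\mu_v$ is the largest true mean among its competitors.

On the non-leavers, define $f(v)=\lfloor\theta_v/(2\Gamma)+\zeta\rfloor$ with $\zeta$ uniform in $[0,1]$. This function takes at most $3/\Delta$ values. An arm $v$ is a record with probability at least $\min\{1,(\theta_v-\mu_v)_+/(2\Gamma)\}$. By Lemma 6 and (13), the non-leavers cost $O(nN\Gamma Q\log^3T)$ in total, for every $P$.

The expected number of leavers is at most $WQ/n$. Since $W\ge\log^4T$,
$$\mathrm E\,R^*(\sigma)\lesssim\frac Q\Delta\Big(n\log^4T+\frac W{\sqrt n}\Big)\lesssim\frac Q\Delta\,W^{2/3}\log^{4/3}T.\tag{14}$$

*An arbitrary algorithm.* Use Bernoulli performance with mean $1/2$ for non-leavers, $1/2+\Delta/20$ for worker $0$, and $1/2+\Delta/10$ for leavers. These values are 1-Lipschitz for $d$. By Lipschitz extension and clipping to $[0,1]$, they define a model satisfying Assumption 1.

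Fix an arm $v$. Condition on the status of all other arms and on the history before its short period. These are independent of the status of $v$, as are the arrivals until the end of its trial.

Let $E$ be the event that $v$ is selected more than $N$ times in its trial. This event is decided after at most $2N$ observations of $v$. By Pinsker's inequality, its probabilities under the two statuses differ by at most $0.2$.

- If $E$ has probability at least $1/2$ for a non-leaver, the expected regret in the trial is at least $(1-1/n)\cdot\frac12\cdot N\Delta/20$.
- Otherwise $E^c$ has probability at least $0.3$ for a leaver. No other leaver is present in the trial, so the expected regret is at least $\frac1n\cdot0.3\cdot(n-1)N\Delta/20$.

Both amounts exceed $1/(140\Delta)$. Summing over arms gives $\mathrm E\,R(A,\sigma)\gtrsim WQ/\Delta$. Together with (14), for sufficiently small $c$,
$$\mathrm E\Big[R(A,\sigma)-c\Big(\frac W{\log^4T}\Big)^{1/3}R^*(\sigma)\Big]\gtrsim\frac{WQ}\Delta .$$
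Some sequence attains at least this expectation, and (13) completes the proof. ∎
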